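# The limit of momentum acceleration for Bregman-Kaczmarz methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized Kaczmarz and Bregman-Kaczmarz methods read one equation per step and store only a few vectors. Adaptive momentum can speed them up, and we determine by how much in the worst case. Suppose that the rows are Gaussian vectors in $\mathbb R^n$ whose covariance has condition number at most $\kappa$. For fixed $\kappa,\varepsilon$ and $n\to\infty$, every algorithm with $o(n^2)$ bits of memory needs $\Omega(n\sqrt\kappa\log(1/\varepsilon))$ rows to reach accuracy $\varepsilon$, although $n$ rows determine the solution. Nothing is assumed about the form of the update, and the bound is tight up to an absolute constant. It persists if the matrix is well conditioned and the difficulty comes from the objective alone. We also show that minimal error momentum with suitable directions attains the optimal order of convergence without tuning.

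## 1 Introduction

Let $\varphi\colon\mathbb R^n\to\mathbb R$ be $\sigma$-strongly convex, let $Ax=b$ be consistent, and let $\hat x$ solve
$$\min\varphi(x)\quad\text{s.t.}\quad Ax=b.\tag{1}$$
The Bregman-Kaczmarz method with momentum draws independent sketching matrices $S_k$ and iterates
$$x^*_{k+1}=x_k^*-\alpha_kA^TS_kS_k^T(Ax_k-b)+\beta_k(x_k^*-x_{k-1}^*),\qquad x_{k+1}=\nabla\varphi^*(x_{k+1}^*).$$
Lorenz and Winkler [12] observed that the coefficients can be chosen to minimize the Bregman distance to the unknown $\hat x$. They proved a rate at least as good as the one without momentum. This leaves open how much such adaptive choices can gain, possibly with more stored directions.

The basic case is $\varphi=\frac12\|\cdot\|^2$ with single Gaussian rows whose covariance has condition number $\kappa$. The randomized Kaczmarz method needs $O(n\kappa\log(1/\varepsilon))$ rows, and tuned Nesterov acceleration needs $O(n\sqrt\kappa\log(1/\varepsilon))$. Gaussian elimination needs only $n$ rows, but stores $n^2$ numbers. Hence any lower bound beyond $n$ has to use the fact that the method forgets most of what it reads.

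### 1.1 Contribution and outline

The main result is Theorem 3.4. For every method with $B\ge n$ bits of memory and every $k$ with $n\le k\le\frac n{211}\log(n^2/B)$, there is a Gaussian system of condition number at most $\kappa$ on which
$$\|x_k-\hat x\|^2>\tfrac14\exp\Big(-\frac{600\,k}{n\sqrt\kappa}\Big)\|\hat x\|^2$$
with probability at least $0.99$. The method may use arbitrary nonlinear updates and unlimited computation. It follows that the optimal number of rows is $\Theta(n\sqrt\kappa\log(1/\varepsilon))$ throughout the range $n\log n\ll B\ll n^2$ (Corollary 4.3).

Theorem 3.5 proves the same order for a well-conditioned matrix and a known, ill-conditioned objective. Theorem 3.6 treats block methods. In Section 4 we give a matching minimal error method. Under the assumptions of [12], it replaces the contraction $1-\mu$ by $1-\Omega(\sqrt{\mu/\nu})$, where $\nu$ is a variance constant of the sketch.

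The single row bounds are asymptotic, and the constants are not optimized. With $B=n^{2-\delta}$ they reach $\sqrt\kappa\log(1/\varepsilon)$ of order $\delta\log n$. We cover polynomially large $\kappa$ only for blocks.

### 1.2 Related work

The linear rate of the randomized Kaczmarz method is due to Strohmer and Vershynin [22]; see [6] for sketching and [20] for the sparse variant. Accelerated rates with tuned parameters were proved in [11, 5, 24] and by Jain et al. [7], who also ask for a matching lower bound. Euclidean minimal error momentum and its versions with longer memory are studied in [25, 23]. The lower bounds in [9, 14] concern specific momentum recursions. Classical oracle bounds [16] hide the matrix behind an oracle and do not apply to a method which sees entire rows.

The closest results are memory lower bounds for regression. Sharan, Sidford and Valiant [21] showed that subquadratic memory forces $\Omega(n\log\log(1/\varepsilon))$ isotropic Gaussian rows. A recent preprint [18] obtains $\Omega(n\log(1/\varepsilon))$, uniformly in $\varepsilon$. See also [3]. These bounds do not grow with $\kappa$. It was conjectured in [21] that $n\cdot\mathrm{poly}(\kappa)$ Gaussian rows are needed, for $\kappa$ up to a polynomial in $n$. Theorem 3.4 proves this, with the optimal exponent, in the smaller range stated above. To our knowledge it is the first bound of this kind.

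Several ingredients are borrowed. The hard system uses Nesterov's chain [16], split into odd and even links as in [1]. Lemma 3.1 follows the high moment method of [19, 21] and is akin to estimates for Radon transforms [4]. Conditioning a batch on a projection also appears in [18]. Theorem 3.6 adapts the pointer chasing argument of [17]. The search directions in Section 4 go back to Nemirovski [15], and dyadic deterministic versions are given in [8, 10].

## 2 Notation and preliminaries

### 2.1 Notation

Unmarked norms are Euclidean or spectral, and $\|x\|_H^2=x^THx$. We write $\mathcal R(H)$ and $H^\dagger$ for range and pseudoinverse, and $P_E$ for the orthogonal projection onto $E$. A *frame* is a matrix with orthonormal columns. Logarithms are natural.

### 2.2 Methods with limited memory

A *$B$-bit method* has a state in $\{0,1\}^B$ with a fixed initial value. In step $k$ it reads an input exactly. It then draws its new state from a distribution which may depend in any measurable way on $k$, the old state and the input. Its output is a possibly random function of the final state. The objective $\varphi$ is known to the method.

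For us the input is the sketched equation $(S_k^TA,S_k^Tb)$. A method which stores $\ell$ vectors with $\beta$ bits per entry has $B=\ell n\beta$. This covers finite precision versions of the methods in [12, 25, 23], as well as minibatching and limited memory quasi-Newton methods. Counting bits is necessary, since one real number can encode all previous rows.

### 2.3 Information theory

We denote entropy, mutual information and relative entropy by $\operatorname{Ent}$, $\mathcal I$ and $\mathrm{KL}$. Besides the chain rule and data processing, we use the Donsker-Varadhan inequality
$$\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g.\tag{2}$$
If $\xi$ takes finitely many values and $Q$ is a $\mathcal G$-measurable probability vector, Gibbs' inequality gives
$$\mathbb E\log Q(\xi)\le-\operatorname{Ent}(\xi\mid\mathcal G).\tag{3}$$

## 3 Lower bounds for arbitrary acceleration

### 3.1 Single rows

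Fix $\rho\in[\frac12,1]$ and identify $\mathbb R^n$ with the orthogonal complement of $u_0=e_{n+1}$ in $\mathbb R^{n+1}$. Let $U=(u_1,\dots,u_L)$ be a uniformly random frame in $\mathbb R^n$. With $u_{-1}=u_{L+1}=0$, set
$$w_j=\frac{u_{j-1}+\rho u_j}{\|u_{j-1}+\rho u_j\|},\qquad j=0,\dots,L+1.$$
The $w_j$ with indices of equal parity are orthonormal. A *pair* $(g^0,g^1)$ consists of standard Gaussian vectors $g^s$ in $\{w_j:j\equiv s\bmod2\}^\perp$. Given $U$, all these vectors are drawn independently. Each row of our hard systems will be computed from one pair.

We will show that a method which reads pairs learns $u_j$ only at a speed proportional to what it knows about $u_{j-1},u_j,\dots$. The first lemma says that removing random directions from a batch of Gaussian vectors rarely makes a given event much more likely.

**Lemma 3.1.** Let $\mathcal X'\subset\mathcal X$ be Euclidean spaces with $\dim\mathcal X'=d$. Let $W=W_0+OR$ be a frame with $r$ columns in $\mathcal X$, where $W_0$ is fixed with columns orthogonal to $\mathcal X'$, $R$ is fixed and invertible, and $O$ is a uniformly random frame in $\mathcal X'$. Write $\mathsf P_0f$ and $\mathsf P_Wf$ for the mean of $f$ at $N$ independent standard Gaussian vectors in $\mathcal X$ and in $\mathcal X\cap W^\perp$, respectively.

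Let $p>1$ and an integer $q\ge2$ satisfy $pN\le d/2$ and $qr\le d/4$. Then every measurable $f\colon\mathcal X^N\to[0,1]$ fulfills
$$\big(\mathbb E(\mathsf P_Wf)^p\big)^{1/p}\le C\,(\mathsf P_0f)^{1-1/q},\qquad C=|\det R|^{-N}e^{qr^2/p}.$$

*Proof.* We first show that every fixed subspace $V\subset\mathcal X'$ with $\dim V\le(q-1)r$ satisfies
$$\mathbb E\det(O^TP_{V^\perp}O)^{-pN/2}\le e^{qr^2}.\tag{4}$$
The determinant is the product over $l\le r$ of the squared distances of the columns $o_l$ from $V+\operatorname{span}(o_1,\dots,o_{l-1})$. Let $v$ be the even number in $\{(q-1)r,(q-1)r+1\}$. Given the earlier columns, the $l$-th factor stochastically dominates a $\mathrm{Beta}(a,v/2)$ variable with $a=(d-l+1-v)/2\ge3d/8$. For $s=pN/2\le d/4$, the moment of order $-s$ of this variable is
$$\prod_{i=0}^{v/2-1}\frac{a+i}{a+i-s}\le3^{v/2}\le e^{qr}.$$
This proves (4).

For $\eta\in(0,1)$, the Gaussian with covariance $I-(1-\eta)WW^T$ has the density
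$$\ell_W(g)=\eta^{-r/2}\exp\big(-\tfrac12(\eta^{-1}-1)\|W^Tg\|^2\big)$$
relative to the standard Gaussian. Take independent copies $W_i=W_0+O_iR$, $i=1,\dots,q$, and let $\Gamma$ be the Gram matrix of all their columns. Since $\log\det$ is concave and $\det\Gamma\le1$, integration over a standard Gaussian $g$ gives
$$\mathbb E_g\prod_i\ell_{W_i}(g)=\det(\eta I+(1-\eta)\Gamma)^{-1/2}\le(\det\Gamma)^{-1/2}.$$
Projecting the columns onto $\mathcal X'$ shows that
$$\det\Gamma\ge|\det R|^{2q}\prod_i\det(O_i^TP_{V_i^\perp}O_i),\qquad V_i=\operatorname{span}(O_1,\dots,O_{i-1}).$$

Let $h(O)\ge0$ be bounded, $p'=p/(p-1)$ and $\bar\ell=\mathbb E[h(O)\ell_W^{\otimes N}]$. We expand $\bar\ell^{\,q}$ and integrate successively over $O_q,\dots,O_1$, using Hölder's inequality and (4) each time. This yields $\mathsf P_0\bar\ell^{\,q}\le(C\|h\|_{p'})^q$. Since $0\le f\le1$, Hölder's inequality gives
$$\mathsf P_0(\bar\ell f)\le C\|h\|_{p'}(\mathsf P_0f)^{1-1/q}.$$
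For continuous $f$, the left side tends to $\mathbb E[h\,\mathsf P_Wf]$ as $\eta\to0$. The resulting inequality extends to measurable $f$ by approximation in $L^1$ of the finite measure $\mathbb E[h\,\mathsf P_W]+\mathsf P_0$. Choosing $h=(\mathsf P_Wf)^{p-1}$ finishes the proof. ∎

We use the lemma in the following form. Suppose that its hypotheses hold conditionally on a $\sigma$-field $\mathcal G$. Let $f$ depend on $\mathcal G$ and on a random variable $\theta$ with finitely many values, which may be correlated with $W$. Apply (2) to $p\log\mathsf P_Wf$ and the laws of $W$ given $(\mathcal G,\theta)$ and given $\mathcal G$. We obtain
$$\mathbb E\log\mathsf P_Wf\le\frac{\mathcal I(\theta;W\mid\mathcal G)+qr^2}{p}-N\,\mathbb E\log|\det R|+\Big(1-\frac1q\Big)\mathbb E\log\mathsf P_0f.\tag{5}$$

**Lemma 3.2.** Let $N,L\ge4$ be integers with $NL\le n/8$. The state $\xi_k$ of a $B$-bit method after reading $k$ pairs satisfies, for $j=1,\dots,L$,
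$$\mathcal I(\xi_k;u_{\ge j}\mid u_{<j})\le(n2^{-j}+\Phi)\,e^{1+32k/n},\qquad\Phi=2NL^2+\frac{nB}{N^2}.$$

*Proof.* Divide the input into rounds of $N$ pairs, adding idle steps at the end. Let $\Pi_t$ be the list of states at the ends of the first $t$ rounds, and put
$$\mathcal I_j(t)=\mathcal I(\Pi_t;u_{\ge j}\mid u_{<j}).$$
By the chain rule, $\mathcal I_j(t)$ is nonincreasing in $j$. Set $q=N$ and $p=n/(4N)\ge8$. Below we always have $\dim\mathcal X'\ge n/2$ and $r\le L$, so these exponents are admissible in Lemma 3.1.

Fix $t$ and $j$, and let $i=\max(j-1,1)$. We claim that
$$\Delta:=\mathcal I_j(t+1)-\mathcal I_j(t)\le\frac{4\Lambda}p,\qquad\Lambda=\mathcal I_i(t)+\Phi+\frac n4\mathbf 1_{j=1}.\tag{6}$$

Write $\Pi=\Pi_t$ and let $\xi$ be the state after round $t+1$. Let $Y$ contain the $N$ vectors $g^s$ of this round with $s\equiv j$, and let $Y'$ contain the other $N$. The method defines transition probabilities $\pi(m\mid\Pi,Y,Y')$ for the event $\xi=m$.

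Call a batch *freed* if it is drawn subject only to its constraints $w_l$ with $l<j$. For fixed $(\Pi,U)$, let $Q_2(m)$, $Q_1(m)$ and $Q_0(m)$ be the mean of $\pi(m\mid\Pi,Y,Y')$ when neither batch, only $Y$, or both batches are freed. Then $Q_0$ depends only on $(\Pi,u_{<j})$, and
$$\Delta=\operatorname{Ent}(\xi\m\Pi,u_{<j})+\mathbb E\log Q_2(\xi).\tag{7}$$

*Step 1: the geometry given $Y'$.* Define
$$W=(w_j,w_{j+2},\dots),\qquad E=\operatorname{span}(u_0,\dots,u_{i-1},Y'),\qquad W_0=P_EW,$$
and let $\mathcal G$ be generated by $u_{<i}$, $Y'$ and $W_0$. Take $\mathcal X'=E^\perp$ and $\mathcal X=\{w_{j-2},w_{j-4},\dots\}^\perp$. The latter constraints are $\mathcal G$-measurable and lie in $E$.

Given $(u_{<i},Y')$, the law of $U$ is invariant under all orthogonal maps which fix $E$ pointwise. Hence, given $\mathcal G$, we have $W=W_0+OR$ with a uniform frame $O$ in $\mathcal X'$ and $R=(W^TP_{E^\perp}W)^{1/2}$.

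To bound $\det R$, let $\tilde U=(u_i,\dots,u_L)$ and $Z=\tilde U^TY'$. Let $G$ be the component of $Y'$ orthogonal to $u_0,\dots,u_L$. Given $U$, it is a standard Gaussian $(n-L)\times N$ matrix independent of $Z$. The mean of the inverse Wishart distribution gives
$$\tau:=\operatorname{tr}\big(Z(G^TG)^{-1}Z^T\big),\qquad\mathbb E\tau\le\frac{LN}{n-L-N-1}\le\frac{2LN}n.$$
As $\|Zc\|^2\le\tau\|Gc\|^2$, every $v\in\operatorname{span}(u_0,\dots,u_L)$ satisfies
$$\operatorname{dist}(v,E)^2=\min_c\big(\|\tilde U^Tv-Zc\|^2+\|Gc\|^2\big)\ge\frac{\|\tilde U^Tv\|^2}{1+\tau}.$$
The matrix $W^T\tilde U\tilde U^TW$ is the identity, except that for $j=1$ its first diagonal entry is $\rho^2/(1+\rho^2)\ge1/5$. Thus $R$ is invertible and
$$-N\,\mathbb E\log\det R\le\frac{L^2N^2}n+N\mathbf 1_{j=1}=\frac1p\Big(\frac{NL^2}4+\frac n4\mathbf 1_{j=1}\Big).\tag{8}$$

*Step 2: freeing $Y$.* Let $Q_2'$ and $Q_1'$ be defined like $Q_2$ and $Q_1$, but with $Y'$ held fixed. For $f=\pi(\xi\mid\Pi,\cdot,Y')$ we have $\mathsf P_Wf=Q_2'(\xi)$ and $\mathsf P_0f=Q_1'(\xi)$. Put
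$$\delta=\mathbb E\log\frac{Q_2'(\xi)}{Q_1'(\xi)}.$$
The quantity $-\mathbb E\log Q_2'(\xi)$ is a conditional entropy of $\xi$, so it is at most $B$. Therefore (5) with $\theta=(\Pi,\xi)$ shows that $\delta$ is finite and
$$\Big(1-\frac1q\Big)\delta\le\frac{\mathcal I(\Pi,\xi;W\mid\mathcal G)+qL^2}p-N\,\mathbb E\log\det R+\frac Bq.$$

Since $Y'$ is independent of $\Pi$ given $U$, we have
$$\mathcal I(\Pi;W\mid\mathcal G)\le\mathcal I(\Pi;U,Y'\mid u_{<i})=\mathcal I_i(t).$$
Moreover, $Q_2'$ is the law of $\xi$ given $(\Pi,\mathcal G,W)$, and $Q_1'$ depends only on $(\Pi,\mathcal G)$. So (3) gives $\mathcal I(\xi;W\mid\Pi,\mathcal G)\le\delta$. With (8) we arrive at $(1-\frac1q-\frac1p)\delta\le\Lambda/p$. Averaging over $Y'$ cannot increase relative entropy, and hence
$$\mathbb E\log\frac{Q_2(\xi)}{Q_1(\xi)}\le\delta\le\frac{2\Lambda}p.\tag{9}$$

*Step 3: freeing $Y'$.* Now let $\mathcal G$ be generated by $u_{<j}$, and let $W=(w_{j+1},w_{j+3},\dots)$. Given $\mathcal G$, this is a uniform frame in $\mathcal X'=\{u_0,\dots,u_{j-1}\}^\perp$, so $R=I$. Take $\mathcal X=\{w_{j-1},w_{j-3},\dots\}^\perp$, and let $f(Y')$ be the mean of $\pi(\xi\mid\Pi,Y,Y')$ over a freed $Y$. Then $\mathsf P_Wf=Q_1(\xi)$ and $\mathsf P_0f=Q_0(\xi)$. By (5) and (3),
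$$\mathbb E\log Q_1(\xi)\le\frac{\mathcal I_j(t)+\Delta+qL^2}p-\Big(1-\frac1q\Big)\operatorname{Ent}(\xi\mid\Pi,u_{<j}).$$
Together with (7) and (9), this gives
$$\Delta\le\frac Bq+\frac{\mathcal I_j(t)+\Delta+qL^2}p+\frac{2\Lambda}p\le\frac{3\Lambda+\Delta}p,$$
and (6) follows.

*Step 4: iteration.* Starting from $\mathcal I_j(0)=0$, induction with (6) shows that
$$\mathcal I_j(t)+\Phi\le(n2^{-j}+\Phi)(1+8/p)^t.$$
Indeed, under this hypothesis $\Lambda$ is at most twice the right-hand side, also for $j=1$. For $t=\lceil k/N\rceil$ we have $8t/p\le1+32k/n$. ∎

**Lemma 3.3.** Assume that
$$n\le B,\qquad n\le k\le\frac n{211}\log\frac{n^2}B,\tag{10}$$
and let $J=\lceil100k/n\rceil$ and $L=2J$. Fix nonzero $c_1,\dots,c_L$. With probability at least $0.99$, the output $y\in\mathbb R^n$ of a $B$-bit method which reads $k$ pairs satisfies
$$\Big\|y-\sum_{j=1}^Lc_ju_j\Big\|^2>\frac12\sum_{j>J}c_j^2.$$

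*Proof.* We have $100\le J\le101k/n$, so $B\le8^{-J}n^2$ and $n\ge8^J$. The choice $N=\lceil2^{-J}n\rceil$ is admissible in Lemma 3.2 and gives $\Phi\le(16J^2+1)2^{-J}n$. Since $e^{32k/n}\le2^{J/2}$, we obtain
$$\mathcal I(y;u_{>J}\mid u_{\le J})\le e(16J^2+2)2^{-J/2}n\le n/1000.$$

Given $u_{\le J}$, the direction of $v=\sum_{j>J}c_ju_j$ is uniform in a space of dimension $n-J$. If the asserted inequality fails, $v$ makes an angle of at most $\pi/4$ with the projection of $y$ onto this space. If $v$ and $y$ were conditionally independent, this event would have probability at most $e^{-(n-J)/4}\le e^{-n/5}$, by the standard bound for spherical caps. Applying (2) to $n/5$ times its indicator bounds its true probability by $5(n/1000+\log2)/n<0.01$. ∎

**Theorem 3.4.** Let $\kappa\ge16$ and let (10) hold. There is a distribution of positive definite matrices $\Sigma$ with condition number at most $\kappa$, and of unit vectors $\hat x$, with the following property. Every $B$-bit method which reads $k$ independent equations $(a,\langle a,\hat x\rangle)$ with $a\sim\mathcal N(0,\Sigma)$ satisfies, with probability at least $0.99$,
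$$\|x_k-\hat x\|^2>\frac14\exp\Big(-\frac{600\,k}{n\sqrt\kappa}\Big).$$

*Proof.* Take $J$ and $L$ from Lemma 3.3, $\rho=1-2/\sqrt\kappa$ and $\hat x=\sum_{j=1}^L\rho^ju_j$. Its norm is deterministic, so it suffices to bound the relative error.

For both parities $s$ we have
$$u_0+\hat x=\sum_{j\equiv s}\rho^{j-1}(u_{j-1}+\rho u_j).$$
Hence $(a,-b):=g^0+g^1$ is orthogonal to $(\hat x,1)$, that is, $b=\langle a,\hat x\rangle$.

Given $U$, the row $a$ is a centered Gaussian vector. Write $x\in\mathbb R^n$ as $x_\perp+\sum_jt_ju_j$ with $x_\perp\perp U$ and $t_0=0$. The covariance of $a$ satisfies
$$x^T\Sigma x=2\|x\|^2-\sum_{j=0}^{L+1}\langle w_j,x\rangle^2=2\|x_\perp\|^2+\sum_{j=1}^L\frac{(t_j-\rho t_{j-1})^2}{1+\rho^2}.$$
Its eigenvalues lie in $[(1-\rho)^2/2,\,2]=[2/\kappa,\,2]$.

A method which reads these equations is in particular a method which reads pairs. By Lemma 3.3, with probability at least $0.99$,
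$$\|x_k-\hat x\|^2>\frac12\sum_{j>J}\rho^{2j}\ge\frac14\rho^{2J}\|\hat x\|^2.$$
It remains to use $\rho\ge4^{-2/\sqrt\kappa}$ and $J\le101k/n$. ∎

The system has a unique solution, so the theorem applies to every $\varphi$. It also applies to finite matrices. If $A$ has $m\ge50k^2$ independent rows of this kind, uniform sampling repeats a row within $k$ steps with probability at most $0.01$.

The next result shows that a good matrix does not help if the objective is ill-conditioned.

**Theorem 3.5.** Let $\kappa\ge1$, let (10) hold, and for $x=(y,y')\in\mathbb R^{2n}$ let
$$\varphi(x)=\tfrac12\|x\|^2+\tfrac\kappa2\|y-y'\|^2.$$
There is a distribution of consistent systems with Gaussian rows, whose covariance has all nonzero eigenvalues in $[\frac12,1]$, with the following property. After $k$ rows, every $B$-bit method satisfies, with probability at least $0.99$,
$$\|x_k-\hat x\|^2>\frac18\exp\Big(-\frac{300\,k}{n\sqrt\kappa}\Big)\|\hat x\|^2.$$

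*Proof.* Take $J$ and $L$ as before, $\rho=1$, and the equations $\langle g^1,u_0+y\rangle+\langle g^0,y'\rangle=0$. The row covariance has the eigenvalues $0$, $\frac12$ and $1$. The solutions are
$$u_0+y=\sum_{j\text{ odd}}s_j(u_{j-1}+u_j),\qquad y'=\sum_{j\ge2\text{ even}}s_j(u_{j-1}+u_j),\qquad s_1=1.$$
On this set,
$$2\varphi=\sum_{j=1}^L\big(s_j^2+s_{j+1}^2+\kappa(s_j-s_{j+1})^2\big).$$
The optimality conditions give $s_j=\cosh(\alpha(L+1-j))/\cosh(\alpha L)$, where $\cosh\alpha=1+1/\kappa$ and thus $\alpha\le\sqrt{2/\kappa}$.

The coefficients $c_j=s_j+s_{j+1}$ of $\hat y+\hat y'$ satisfy $c_{j+J}\ge e^{-\alpha J}c_j$ and $\sum_jc_j^2\ge\|\hat x\|^2$. Lemma 3.3, applied to $y_k+y_k'$, yields
$$\|x_k-\hat x\|^2>\frac14\sum_{j>J}c_j^2\ge\frac18e^{-2\alpha J}\|\hat x\|^2.\qquad∎$$

### 3.2 Two blocks

If each step reads half of the matrix, a different argument allows $\kappa$ to grow polynomially with $n$.

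**Theorem 3.6.** Let $\kappa\ge16$, let $2k$ divide $n$, and let $1\le B\le n^2/(4k)^5$. There is a distribution of $n\times n$ systems with two blocks of rows and $\operatorname{cond}(A^TA)\le\kappa$ such that every $B$-bit method which reads the blocks alternately satisfies
$$\mathbb E\|x_k-\hat x\|^2\ge\tfrac14e^{-6k/\sqrt\kappa}\|\hat x\|^2.$$

Alternation simulates any adaptive or random order with twice as many steps and $O(1)$ additional bits.

*Proof.* Let $L=2k$, $d=n/L\ge4$ and $\rho=1-2/\sqrt\kappa$. Take independent Haar matrices $T_1,\dots,T_L\in SO(d)$, and put $v_0=e_1$ and $v_j=T_jv_{j-1}$. With $x^{(0)}=v_0$, consider the equations
$$x^{(j)}=\rho T_jx^{(j-1)},\qquad j=1,\dots,L.$$
The singular values lie in $[1-\rho,1+\rho]$, and $\hat x^{(j)}=\rho^jv_j$. The odd $j$ form the first block and the even $j$ the second.

After step $k$ we keep the state fixed. Let $\mathcal F_j$ be generated by $v_{<j}$ and the first $j-1$ states. Given $\mathcal F_j$, the $j$-th state and $v_j$ depend only on the matrices with the parity of $j$ and on fresh randomness. By induction, the odd and the even matrices are independent given $\mathcal F_j$. Consequently $T_{j+1}$ has the same law $P_j$ given $\mathcal F_j$ and given $\mathcal F_{j+1}$. Furthermore,
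$$\mathbb E\,\mathrm{KL}(P_j\|\mathrm{Haar})=\mathcal I(T_{j+1};\mathcal F_j)\le kB.$$

Let $\epsilon_j$ be the expected $1$-Wasserstein distance between the law of $v_j$ given $\mathcal F_j$ and the uniform law on the sphere. Then $\epsilon_1=0$. Let $\omega(v)$ be the distance from the law of $Tv$, $T\sim P_j$, to the uniform law. This function is $1$-Lipschitz and $\mathcal F_j$-measurable. For an independent uniform $v$ we therefore have
$$\epsilon_{j+1}=\mathbb E\,\omega(v_j)\le\epsilon_j+\mathbb E\,\omega(v).$$

In the Frobenius norm, $SO(d)$ has logarithmic Sobolev constant $4/(d-2)$ [13, Theorem 5.16]. By [2], $T\sim P_j$ can thus be coupled with a Haar matrix $T'$ such that
$$\mathbb E\|T-T'\|_F\le4\sqrt{\mathrm{KL}(P_j\|\mathrm{Haar})/d}.$$
Since $\mathbb E_v\|(T-T')v\|\le\|T-T'\|_F/\sqrt d$, we get $\epsilon_j\le4L\sqrt{kB}/d\le\frac12$ for all $j$.

In particular $\mathbb E\|\mathbb E[v_j\mid\mathcal F_j]\|^2\le\frac12$. For $j>k$ the final state is $\mathcal F_j$-measurable, so the $j$-th part of the output has mean squared error at least $\rho^{2j}/2$. Summing over $j>k$ as in Theorem 3.4 finishes the proof. ∎

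## 4 Minimal error momentum with the optimal rate

We return to problem (1) with general $\varphi$ and general sketches. Let
$$Z=\frac{A^TSS^TA}{\|A^TS\|^2},\qquad H=\mathbb EZ,$$
and assume that $\mathcal R(H)=\mathcal R(A^T)$. As in [5], let $\nu\ge1$ satisfy
$$\mathbb E[ZH^\dagger Z]\preceq\nu H.$$
The reciprocal of the smallest positive eigenvalue of $H$ is always admissible. The Bregman distance from $x=\nabla\varphi^*(x^*)$ to the solution is
$$F(x^*)=\varphi^*(x^*)-\langle x^*,\hat x\rangle+\varphi(\hat x)\ge\tfrac\sigma2\|x-\hat x\|^2.$$
The function $F$ is convex and coercive, and its gradient $x-\hat x$ is $\sigma^{-1}$-Lipschitz.

**Assumption 1.** There is $\mu\in(0,1]$ such that $\mu F(x^*)\le\frac\sigma2\|x-\hat x\|_H^2$ for all $x^*\in\mathcal R(A^T)$.

The assumptions of [12] imply this with $\mu=\sigma\lambda_{\min}(M)/(2\gamma)$, in their notation, and the contraction factor proved there is $1-\mu$. In particular, the sparse objective $\lambda\|x\|_1+\frac12\|x\|^2$ is covered [20].

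**Algorithm 1** (Bregman-Kaczmarz with dyadic minimal error momentum). Set $x_0^*=z_0=0$ and $x_0=\nabla\varphi^*(0)$. For $k=0,1,\dots$:

1. Sample $S_k$. Set $g_k=A^TS_kS_k^T(Ax_k-b)/\|A^TS_k\|^2$ and $z_{k+1}=z_k+g_k$.
2. With $C_k=\{K\lfloor k/K\rfloor:K=1,2,4,\dots\}$, let $V_k=\operatorname{span}\{g_k,\ x_k^*-x_s^*,\ z_k-z_s:s\in C_k\}$.
3. Let $x_{k+1}^*$ be the minimizer of $F$ on $x_k^*+V_k$ closest to $x_k^*$, and set $x_{k+1}=\nabla\varphi^*(x_{k+1}^*)$.

Following [12], step 3 is carried out without $\hat x$ by storing $\langle v,\hat x\rangle$ with every direction $v$. These numbers are updated from
$$\langle g_k,\hat x\rangle=\langle S_k^T(Ax_k-b),S_k^Tb\rangle/\|A^TS_k\|^2.$$
The method keeps $O(\log k)$ vectors. Step 3 is a convex problem in $O(\log k)$ variables which does not involve $A$, and we assume that it is solved exactly.

**Theorem 4.1.** Under Assumption 1, the iterates of Algorithm 1 satisfy
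$$\frac\sigma2\,\mathbb E\|x_k-\hat x\|^2\le\mathbb EF(x_k^*)\le2^{-\left\lfloor\frac k6\sqrt{\mu/\nu}\right\rfloor}F(x_0^*).$$

*Proof.* First we recall why every $x^*\in\mathcal R(A^T)$ admits a zero $\hat x^*\in\mathcal R(A^T)$ of $F$ with
$$\|x^*-\hat x^*\|_{H^\dagger}^2\le2\sigma F(x^*)/\mu.\tag{11}$$
By Assumption 1, wherever $F>0$ the slope of $\sqrt F$ in the norm $\|\cdot\|_{H^\dagger}$ is at least $\sqrt{\mu/(2\sigma)}$. For any smaller $c>0$, a minimizer of $\sqrt F+c\|\cdot-x^*\|_{H^\dagger}$ on $\mathcal R(A^T)$ is therefore a zero of $F$. Its distance from $x^*$ is at most $\sqrt{F(x^*)}/c$. Passing to the limit in $c$ gives (11).

Write $F_j=F(x_j^*)$ and $r_j=x_j-\hat x$, so that $g_j=Z_jr_j$. Comparison with the point $x_j^*-\sigma g_j$, together with $0\preceq Z_j\preceq I$, yields
$$F_{j+1}\le F_j-\tfrac\sigma2\langle r_j,Z_jr_j\rangle.$$

Let $K$ be the power of two in $[3\sqrt{\nu/\mu},6\sqrt{\nu/\mu})$ and let $s$ be a multiple of $K$. We condition on the first $s$ steps. For $s\le j<s+K$ we have $s\in C_j$. Optimality in step 3 thus gives
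$$r_j\perp x_j^*-x_s^*,\qquad r_j\perp z_j-z_s\qquad(s\le j\le s+K).$$
The conditional mean of $g_j$ is $Hr_j$, so the second relation removes all cross terms in
$$\mathbb E\|z_{s+K}-z_s\|_{H^\dagger}^2=\sum_{j=s}^{s+K-1}\mathbb E\|g_j\|_{H^\dagger}^2\le\nu\sum_{j=s}^{s+K-1}\mathbb E\|r_j\|_H^2\le\frac{2\nu}\sigma(F_s-\mathbb EF_{s+K}).$$

Choose $\hat x^*$ for $x_s^*$ as in (11). Monotonicity, convexity and the first relation give $F_{s+K}\le F_j\le\langle r_j,x_s^*-\hat x^*\rangle$. Summing over $j$ and using the Cauchy-Schwarz inequality, we find
$$K\,\mathbb EF_{s+K}\le\mathbb E\langle z_{s+K}-z_s,H^\dagger(x_s^*-\hat x^*)\rangle\le2\sqrt{\frac\nu\mu F_s(F_s-\mathbb EF_{s+K})}.$$
For $F_s>0$, the ratio $t=\mathbb EF_{s+K}/F_s$ therefore satisfies $t^2\le\frac49(1-t)$, which forces $t\le\frac12$. Iterating this estimate proves the claim. ∎

**Example 4.2.**

(i) *Gaussian rows.* Let $\varphi=\frac12\|\cdot\|^2$ and $a=\Sigma^{1/2}g$ with standard Gaussian $g$, where $\operatorname{tr}\Sigma=1$ and $\operatorname{cond}\Sigma\le\kappa$. As in [6], the Cauchy-Schwarz inequality gives
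$$v^THv\ge(\mathbb E|\langle a,v\rangle|)^2=\tfrac2\pi v^T\Sigma v,$$
so $\mu=2/(\pi n\kappa)$ is admissible. It follows that
$$ZH^{-1}Z\preceq\frac{\pi\|g\|^2}{2\|a\|^2}Z.$$
The factor is always at most $\pi n\kappa/2$, and it exceeds $2\pi n$ with probability $e^{-\Omega(n/\kappa)}$. Hence $\nu=7n$ is admissible for large $n$. Algorithm 1 halves the mean squared error every $20n\sqrt\kappa$ steps, which matches Theorem 3.4.

(ii) *The other hard systems.* In Theorem 3.5, the positive eigenvalues of $H$ are at least $1/(2\pi n)$ and $\nabla\varphi$ is $(1+2\kappa)$-Lipschitz. We may take $\nu=2\pi n$ and $1/\mu=2\pi n(1+2\kappa)$. For uniformly sampled blocks in Theorem 3.6 and $\varphi=\frac12\|\cdot\|^2$, we may take $\nu=2$ and $\mu=1/\kappa$. The exponents again agree up to constants.

To compare both bounds in the same model, let $k^*(n,\kappa,\varepsilon,B)$ be the least number of Gaussian rows with which some $B$-bit method achieves $\|x_k-\hat x\|^2\le\varepsilon$ with probability at least $\frac12$, for all unit vectors $\hat x$ and all $\Sigma$ with $\operatorname{cond}\Sigma\le\kappa$.

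**Corollary 4.3.** Fix $\kappa\ge16$ and $0<\varepsilon\le1/16$. If $B/(n\log n)\to\infty$ and $B/n^2\to0$, then for all large $n$,
$$\frac1{2400}\,n\sqrt\kappa\log\frac1\varepsilon\ \le\ k^*(n,\kappa,\varepsilon,B)\ \le\ 6\,n\sqrt\kappa\log\frac1\varepsilon.$$

*Proof.* Let $T=n\sqrt\kappa\log(1/\varepsilon)/1200$. If $T\ge n$, then (10) holds for $k=\lfloor T\rfloor$ and large $n$. Theorem 3.4 gives an error greater than $\sqrt\varepsilon/4\ge\varepsilon$.

If $T<n$, it suffices to show $k^*>n/2$. Take $\Sigma=I$ and a uniformly random $\hat x$. Its component orthogonal to at most $n/2$ rows has a uniform direction given the data, and squared norm at least $\frac12-o(1)$ with high probability. Hence no method succeeds.

For the upper bound we use the tuned method of [5, Theorem 3], which is a linear recursion in two vectors $(x,v)$. With $\mu$ and $\nu$ from Example 4.2(i), each step contracts the expectation of
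$$\Psi=\|x-\hat x\|^2+\mu\|v-\hat x\|^2_{H^{-1}}$$
by the factor $1-\sqrt{\mu/\nu}$. Initially $\Psi\le2$. Thus $\mathbb E\Psi\le\varepsilon/4$ after at most $6n\sqrt\kappa\log(1/\varepsilon)$ steps.

Rounding all entries to multiples of $n^{-4}$ after each step adds only $o(1)$ to the bound on $(\mathbb E\Psi)^{1/2}$. By Markov's inequality, some entry exceeds $n^2$ during the run only with probability $o(1)$. So $O(n\log n)$ bits suffice, and the success probability is at least $\frac34-o(1)$. ∎
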